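# The Price of a Small Committee in Black-box Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Guo, Tsang and Kwok (2022) show that an active learner guided by a teaching hypothesis $h^{\mathcal T}$ approaches the error of $h^{\mathcal T}$, provided labels are requested according to the disagreement of the whole candidate set. For a black-box learner they replace this set by two hypotheses: the teacher and the current learner. We determine how much of the guarantee can survive such a replacement. Consider all rules that label only points where the teacher disagrees with one of $m$ adaptively chosen hypotheses, with adaptive query probabilities and importance weights. The best limiting excess error they can guarantee equals the value $\Gamma_m(\beta)$ of a one-dimensional polynomial approximation problem, where $\beta=R(h^{\mathcal T})$. This value is $\Theta(\sqrt\beta/m)$, and we find its leading constant for every $m$. The lower bound holds even when the teacher is optimal. To escape it, a rule must label as many points on which the committee is unanimous as passive learning labels in total, up to an absolute constant. Optimal rules favor points with a *single* dissenter. Rules that give at least as much attention to points with more dissenters have the larger limit $\Theta(\min\{\sqrt{\beta/m},1/m\})$.

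**Keywords:** Black-box Teaching, Active Learning, Query by Committee, Sampling Bias, Minimax Lower Bound.

## 1 Introduction

Importance weighted active learning (Beygelzimer et al., 2009) keeps a set of candidate hypotheses and may query any point on which two candidates disagree. Every comparison between candidates is then unbiased. Cao et al. (2022) add a teaching hypothesis $h^{\mathcal T}$ and use its feedback to prune faster. Their algorithm BTAL satisfies
$$R(\widehat h_T)\le R(h^{\mathcal T})+O(\Delta_T),\qquad \Delta_T=\sqrt{(2/T)\ln\big(2T(T+1)|\mathcal H|^2/\delta\big)}. \tag{1}$$

A black-box learner does not expose its candidate set. For this case Cao et al. propose BTAL$^+$, which queries where the teacher and the current learner disagree, and they evaluate it experimentally. One might hope to extend (1) to such learners by choosing better weights, or by comparing the teacher with several earlier outputs of the learner. The familiar obstacle, a region where all consulted hypotheses make the same avoidable mistake, is absent when the teacher is optimal.

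We show that no such extension exists, and we determine the best guarantee that is available. Our contributions are the following.

- For every committee size $m$, we prove matching lower and upper bounds on the limiting excess error. The lower bound lets the rule know the class and the distribution. The upper bound uses only black-box calls to the learner, on unweighted examples.
- We solve the same problem for monotone rules, which include the maximum-disagreement rule of Cao et al. To guarantee error $2\beta$, monotone rules need $\Theta(1/\beta)$ committee members, while general rules need $\Theta(1/\sqrt\beta)$.
- We give a tight bound on the number of labels from outside the disagreement region needed to escape the lower bound.
- We give an example in which the self-improvement step of BTAL$^+$ permanently replaces an optimal teacher by a much worse one.

**Organization.** Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 defines the model and evaluates $\Gamma_m$. Sections 5 and 6 give the lower and upper bounds. Section 7 treats self-improvement, and Section 8 concludes. All proofs are in Appendix A.

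**Notation.** Examples $(x_t,y_t)$ are i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. The learner's class $\mathcal H$ is a finite set of $\pm1$-valued classifiers. Like the teaching-hypothesis-class of Cao et al., it contains $h^{\mathcal T}$. The loss $\ell$ is the 0-1 loss, $R$ is its expectation, and $\beta=R(h^{\mathcal T})\in(0,1/2)$. The confidence parameter is $\delta\in(0,1)$. We write
$$A_h(x)=\mathbf 1[h(x)\ne h^{\mathcal T}(x)],\qquad z=y\,h^{\mathcal T}(x),$$
and say that $h$ *dissents* at $x$ if $A_h(x)=1$. Then $\ell(h(x),y)-\ell(h^{\mathcal T}(x),y)=zA_h(x)$, so $R(h)=\beta+\mathbb E[zA_h]$.

## 2 Main Theoretical Results

**Main Assumption.** The learner minimizes weighted empirical error. The decision to label a new point, and the weight it receives, depend on that point only through the predictions of the teacher and of $m$ members of $\mathcal H$. A *disagreement rule* never labels a point on which these predictions coincide.

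**Main Technique.** Suppose a fraction $u$ of the hypotheses dissent at a point. The point enters their average true excess error with coefficient $u$. It enters their average training excess with coefficient $u\pi(u)$, where $\pi(u)$ is its expected weight. A committee of size $m$ can only realize a polynomial $\pi$ of degree at most $m$ with nonnegative Bernstein coefficients and $\pi(0)=0$. We define $\Gamma_m(\beta)$ as the best error in approximating $u$ by $u\pi(u)$. An optimal polynomial gives the algorithm, and the dual solution gives the hard distribution.

**Main Theorem A** (Theorems 5, 8 and 11). *Some disagreement rule of size $m$ guarantees error $R(h^{\mathcal T})+\Gamma_m(\beta)+o(1)$ as $T/\ln|\mathcal H|\to\infty$. No such rule guarantees a smaller constant. Uniformly in $m$, as $\beta\to0$,*
$$\Gamma_m(\beta)=\big(1+O(\sqrt\beta)\big)\,s_m\sqrt\beta,\qquad s_m=\frac{2}{m+1}\Big(\frac{m-1}{m+1}\Big)^{(m-1)/2},\quad s_1=1 .$$

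**A narrower class of rules.** It is natural to let additional dissent only increase the attention a point receives. This restriction has a cost.

**Main Theorem B** (Theorems 5, 8 and 11). *For monotone disagreement rules, the optimal constant is $\Gamma_m^{\uparrow}(\beta)$, which is $\Theta(\min\{\sqrt{\beta/m},1/m\})$ for $\beta\le1/16$.*

## 3 Related Work

We discuss active learning first and machine teaching second.

### 3.1 Active Learning

**Consistent methods.** Beygelzimer et al. (2009) and Cortes et al. (2019) obtain consistency by consulting the entire candidate set. Beygelzimer et al. (2010) and Huang et al. (2015) avoid storing that set, but call an optimization oracle constrained at the incoming point. The hypotheses they consult therefore depend on the point. The minimax label complexity of unrestricted algorithms is studied by Hanneke and Yang (2015) and Hanneke (2025). Those results concern the cost of convergence. We ask whether convergence is possible when the hypotheses are fixed before the point arrives.

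**Committees and sampling bias.** Query by committee is due to Seung et al. (1992). Freund et al. (1997) analyzed it in a noiseless Bayesian setting, and Abe and Mamitsuka (1998) built committees from a black-box learner. Selective sampling is known to be inconsistent in general; see Dasgupta and Hsu (2008).

The closest negative results we know are those of Malach and Shalev-Shwartz (2017). They show that two perceptrons updated only on their disagreements can stall at constant error. After a warm start under label noise of rate $\mu$, they can stall at error $\Omega(\mu^3)$. These examples concern one algorithm and rely on mistakes shared by both predictors. Our bound covers all rules of each size, allows the optimal hypothesis on the committee, and is attained. We know of no earlier minimax result of this kind.

**Borrowed techniques.** Mussmann and Liang (2018) and Liu and Li (2023) observed that selective sampling implicitly optimizes a different objective. Our upper bound uses this viewpoint, together with the averaging and telescoping familiar from the Frank–Wolfe method (1956) and from fictitious play (Monderer and Shapley, 1996). Deriving hard priors from the dual of a polynomial approximation problem is standard in functional estimation (Lepski et al., 1999; Wu and Yang, 2016).

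### 3.2 Machine Teaching

Dasgupta et al. (2019) teach a black-box learner by choosing examples labeled by the target. Cicalese et al. (2020) extend this to learners that cannot represent the target exactly. In both works the teacher supplies the labels. In the setting of Cao et al. (2022), and here, labels come from $\mathcal D$ and can contradict the teacher. This allows a teacher to be corrected, and it also causes the bias that we measure.

## 4 Committee-based Teaching

This section defines the protocol and the quantity that governs it.

### 4.1 Teaching Model

**Definition 1 (Committee rule).** A *committee rule* of size $m$ and weight range $W\ge1$ acts as follows in round $t\in[T]$.

1. Before seeing $x_t$, it chooses $m$ members of $\mathcal H$, repetitions allowed. It also chooses functions $p_t:\{0,1\}^m\to[0,1]$ and $w_t:\{0,1\}^m\to[1,W]$. These choices may be randomized and may depend on $\mathcal H$, $\mathcal D$ and the entire past.
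2. It observes the pattern $v_t\in\{0,1\}^m$ of members that dissent at $x_t$. It draws $Q_t\sim\mathrm{Bernoulli}(p_t(v_t))$ and requests $y_t$ if $Q_t=1$.
3. It chooses a starting time $a_t\in[t]$. The learner returns a minimizer $\widehat h_t\in\mathcal H$ of $\sum_{s=a_t}^t Q_s w_s(v_s)\,\ell(h(x_s),y_s)$.

The final output is one of $\widehat h_1,\dots,\widehat h_T$. A point with $v_t=0$ is *unanimous*. The rule is a *disagreement rule* if $p_t(0)=0$ always. It is *monotone* if $p_t$ and $w_t$ are always coordinatewise nondecreasing.

**Remark 2.** With the teacher fixed, the query rule of BTAL$^+$ is a monotone disagreement rule with $m=1$. That of BTAL has $m=|\mathcal H|$.

Unbounded importance weights $w_t=1/p_t$ are covered by $W=T/\delta$, at an additional failure probability $\delta$. Indeed, the probability that some label is requested with $p_t(v_t)<\delta/T$ is at most $\delta$.

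The teacher in our hard instances is constant, so letting $p_t$ and $w_t$ depend on $h^{\mathcal T}(x_t)$ changes nothing. The teacher's disagreement feedback also adds nothing, since the rule may already know $\mathcal H$ and $\mathcal D$.

### 4.2 Sampling Profiles

A *profile* $c=(c_1,\dots,c_m)$ assigns a sampling intensity to each positive number of dissenters. Put $\|c\|=\max_j c_j$ and
$$\pi_c(u)=\sum_{j=1}^m c_j\binom mj u^j(1-u)^{m-j},\qquad \phi_c(u)=u\,\pi_c(u).$$
We use two cones of profiles: $\mathcal K_m=[0,\infty)^m$ and $\mathcal K_m^\uparrow=\{0\le c_1\le\dots\le c_m\}$. Each has $m$ generators.

**Definition 3 (Error floor).** For $\mathcal K\in\{\mathcal K_m,\mathcal K_m^\uparrow\}$, let
$$G(c)=(1-\beta)\max_{u\in[0,1]}\big(u-\phi_c(u)\big)+\beta\max_{u\in[0,1]}\big(\phi_c(u)-u\big),\qquad \Gamma_{\mathcal K}=\inf_{c\in\mathcal K}G(c).$$
The two values are denoted by $\Gamma_m(\beta)$ and $\Gamma_m^\uparrow(\beta)$.

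**Lemma 4.** *The infimum is attained at a nonzero profile. Moreover, $\Gamma_{\mathcal K}$ is the maximum of $\mathbb E[ZU]$ over random pairs $(Z,U)\in\{\pm1\}\times[0,1]$ such that*
$$\mathbb P(Z=-1)=\beta,\qquad \mathbb E[Z\phi_c(U)]\le0\quad\text{for all }c\in\mathcal K. \tag{2}$$

Here $Z$ records whether the teacher is right, and $U$ is the fraction of hypotheses that dissent. Condition (2) says that an average hypothesis looks at least as good as the teacher under every profile. The objective is its true excess error.

### 4.3 Size of the Error Floor

**Theorem 5.** *For every $m\ge1$ we have $\frac{2}{e(m+1)}\le s_m\le\frac2{m+1}$, and the following hold.*

*1) If $\beta\le1/5$, then*
$$s_m\sqrt{\beta(1-\beta)}-\frac{2\beta}{m+1}\ \le\ \Gamma_m(\beta)\ \le\ s_m\sqrt{\beta(1-\beta)}-s_m^2\beta .$$

*2) If $\beta\le1/16$, then*
$$\frac1{10}\min\Big\{\sqrt{\frac\beta m},\frac1m\Big\}\ \le\ \Gamma^\uparrow_m(\beta)\ \le\ \min\Big\{\sqrt{\frac\beta m},\frac1m\Big\}.$$

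The upper bound in part 1 uses a simple profile. It labels every point with exactly one dissenter, and labels a point with several dissenters with probability of order $\sqrt\beta$. The upper bound in part 2 labels every point that has a dissenter. For small $\beta$, the two floors differ by a factor of order $\min\{\sqrt m,1/\sqrt\beta\}$.

## 5 Limits of Black-box Teaching

We now turn a solution of (2) into an instance that defeats every rule. In this section the learner breaks ties uniformly at random. "Every rule" means every committee rule of size $m$ and weight range $W$ when $\mathcal K=\mathcal K_m$, and every monotone such rule when $\mathcal K=\mathcal K_m^\uparrow$.

### 5.1 Hard Instance

**Definition 6 (Deceptive pair).** Let $\kappa,\sigma,\bar u\in(0,1)$. A random pair $(Z,U)\in\{\pm1\}\times[\sigma,1]$ with $\mathbb P(Z=-1)=\beta$ is *$(\kappa,\sigma,\bar u)$-deceptive* for $\mathcal K$ if $U\le\bar u$ whenever $Z=1$, and
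$$\mathbb E[(Z+\kappa)\phi_c(U)]\le0\quad\text{for all }c\in\mathcal K.$$

Its *stump instance* in dimension $N$ has $\mathcal X=\{0,1\}^N$. To draw an example, draw $(Z,U)$ and set $y=Z$. Given this pair, let $x^{(1)},\dots,x^{(N)}$ be independent $\mathrm{Bernoulli}(U)$ variables. The class consists of $h^{\mathcal T}\equiv1$ and the stumps $h_i(x)=1-2x^{(i)}$.

Every stump has error $\beta+\mathbb E[ZU]$. If $\mathbb E[ZU]>0$, the teacher is the unique optimal hypothesis.

**Lemma 7.** *Fix a $(\kappa,\sigma,\bar u)$-deceptive pair and $B\ge0$. Put*
$$\alpha=\frac\kappa{12},\qquad L=1+\Big\lfloor\frac{\ln W}{\ln(1+\alpha)}\Big\rfloor,\qquad D=\frac{20}{\kappa^2}\ln\frac{3TL}\delta,\qquad M=\frac{12T}{\alpha^2\sigma\delta}.$$
*Suppose $N\ge\max\{m,\ 2M\exp((D+B\bar u)/(1-\bar u))\}$. Then for every rule, with probability at least $1-\delta$, we have $\widehat h_t\ne h^{\mathcal T}$ in every round $t\le T$ by which at most $B$ unanimous points have been labeled.*

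The main difficulty comes from the weights. A few examples can dominate the training loss, so that loss need not concentrate. We split it into nested level sets of the weights. The large level sets favor the average stump. The small ones are handled by passing to stumps that agree with the teacher at all of their points where the teacher is right.

### 5.2 Lower Bounds

**Theorem 8.** *Let $0<\gamma<\Gamma_{\mathcal K}$. There is $C=C(m,\beta,\gamma)$ such that, for all $T$, $W$ and $\delta$, some instance has the following properties.*

*1) The teacher is the unique optimal hypothesis, $R(h^{\mathcal T})=\beta$, and $|\mathcal H|\le(2T\ln(eW)/\delta)^C$.*

*2) For every rule that labels no unanimous point, with probability at least $1-\delta$,*
$$\min_{t\le T}R(\widehat h_t)\ge R(h^{\mathcal T})+\Gamma_{\mathcal K}-\gamma .$$

The class has size polynomial in $T$, even for weights as large as $2^T$. Hence $\Delta_T\to0$ on these instances while the excess error stays bounded away from zero. No choice of constants makes (1) true for a committee of fixed size.

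The next theorem gives up the sharp constant in exchange for uniformity in all parameters. It also allows unanimous points to be labeled.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\beta\le1/64$ and $N\ge(2mT\ln(eW)/(\beta\delta))^C$. Some stump instance in dimension $N$, whose teacher is optimal with error $\beta$, satisfies both statements below.*

*1) For every committee rule of size $m$ and weight range $W$, with probability at least $1-\delta$,*
$$R(\widehat h_t)\ge R(h^{\mathcal T})+\frac{\sqrt\beta}{20m}$$
*in every round $t\le T$ by which at most $m\ln N/(4\sqrt\beta)$ unanimous points have been labeled.*

*2) Given at least $1600\,m\ln N/\sqrt\beta$ i.i.d. labeled examples, the same learner returns $h^{\mathcal T}$ with probability at least $1-\delta$.*

A common remedy for sampling bias is to keep the query probability above a positive minimum. On this instance, that remedy cannot succeed until it has spent a constant fraction of the passive label budget.

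## 6 Teaching a Black-box Learner Optimally

The floor is attained by drawing committees from the learner's earlier outputs. We give two versions of the algorithm. One empties the training set between stages and converges at a polynomial rate. The other keeps all examples, as BTAL$^+$ does.

> **Algorithm 1** (input: a nonzero profile $c$ and positive integers $K,n$)
>
> 1. Set $g_0=h^{\mathcal T}$, and let $\mu_1$ be the point mass at $g_0$.
> 2. For $k=1,\dots,K$:
>    - **Committees, restarting version.** Set $\eta_k=1/\sqrt{mK}$ and empty the training set. Run $n$ rounds, each with a fresh committee drawn from $\mu_k^{\otimes m}$.
>    - **Committees, cumulative version.** Set $\eta_k=1/(k+1)$. For each tuple $(i_1,\dots,i_m)\in\{0,\dots,k-1\}^m$ not used before, run $n$ rounds with committee $(g_{i_1},\dots,g_{i_m})$.
>    - **Query.** A point with $j\ge1$ dissenters is labeled with probability $c_j/\|c\|$ and receives weight 1. Unanimous points are skipped.
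>    - **Update.** Let $g_k$ be the learner's output at the end of the stage. Let $\mu_{k+1}$ be the mixture of $\mu_k$ and the point mass at $g_k$, with weights $1-\eta_k$ and $\eta_k$.
> 3. Return $g_k$ with probability $\eta_k/S$, where $S=\sum_{k=1}^K\eta_k$.

Let $\bar R=\sum_k\eta_kR(g_k)/S$ be the error of the output, averaged over the final draw. Let $f_k(x)=\mathbb E_{h\sim\mu_k}A_h(x)$.

**Lemma 10.** *If $\mathbb E[zA_{g_k}\pi_c(f_k)]\le\|c\|\xi$ for all $k\in[K]$, then*
$$\bar R\le\beta+G(c)+\|c\|\xi+\frac{1+\|c\|\big(1+\frac m2\sum_k\eta_k^2\big)}S .$$

The hypothesis says that each output is nearly as good as the teacher on the biased distribution from which it was trained. Empirical risk minimization ensures this.

**Theorem 11.** *For every $\mathcal D$, every finite $\mathcal H\ni h^{\mathcal T}$ and every way of breaking ties, Algorithm 1 satisfies, with probability at least $1-\delta$,*
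$$\bar R\le R(h^{\mathcal T})+G(c)+\|c\|\sqrt{\frac{2\ln(K|\mathcal H|/\delta)}n}+r_K,$$
*where*

*1) the restarting version uses $T=nK$ rounds and has $r_K=(1+\frac32\|c\|)\sqrt{m/K}$;*

*2) the cumulative version uses $T=nK^m$ rounds and has $r_K=\big(1+\|c\|(1+\frac m2)\big)/\ln(1+K/2)$.*

Choose $c$ with $G(c)=\Gamma_{\mathcal K}$ and let $K$ grow slowly. Both remainder terms then vanish as $T/\ln|\mathcal H|\to\infty$. If $c\in\mathcal K_m^\uparrow$, the algorithm is a monotone rule. Together with Theorems 5 and 8, this proves Main Theorems A and B.

The theorem does not require an optimal teacher. Under the assumption of Cao et al. that the teacher is within $\epsilon$ of the optimum $h^*$, it gives $\bar R\le R(h^*)+\epsilon+\Gamma_m(\beta)+o(1)$.

## 7 Self-improvement of Teaching

BTAL$^+$ has two further steps, and we check that they do not remove the bias. Let $L_t$ be the importance-weighted loss averaged over the first $t$ rounds. This is the normalization used in the proofs of Cao et al.

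**Backtracking** rejects $\widehat h_t$ if $L_{t-1}(\widehat h_t)-L_{t-1}(\widehat h_{t-1})$ exceeds a slack in $[\Delta_{t-1},2\Delta_{t-1}]$.

**Self-improvement** tries predictors $\tilde h=\lambda h^{\mathcal T}+(1-\lambda)\widehat h_t$ after each query. It makes $\tilde h$ the teacher if $L_t(h^{\mathcal T})-L_t(\tilde h)$ exceeds a slack in $[\Delta_t,2\Delta_t]$.

We use the loss $\mathbf 1[yh(x)\le0]$ for real-valued predictors. We assume that some $\lambda<1/2$ is among those tried after each query.

**Theorem 12.** *Let $k$ be an integer such that $\Lambda=k^2\beta/(1-\beta)$ satisfies $4\le\Lambda<k$. There are an instance with $k+1$ hypotheses and an empirical risk minimizing learner such that the teacher is optimal with error $\beta$, and the following hold with probability at least $1-e^{-\Lambda/2}$.*

*1) Every iterate of BTAL$^+$ has error $\sqrt{\beta(1-\beta)/\Lambda}$.*

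*2) After finitely many rounds, the teacher is replaced by a predictor with that same error, and no label is requested again.*

For example, take $\beta=10^{-4}$ and $k=300$. With probability above $0.98$, self-improvement multiplies the teacher's error by more than $33$. This does not contradict the theorems of Cao et al., whose proofs use the white-box query probability. It shows that their improvement test is unsound under the black-box query probability.

## 8 Conclusion

When labels are selected by disagreement between a teacher and $m$ hypotheses, the best limiting excess error is exactly $\Gamma_m(\beta)$, which has order $\sqrt\beta/m$. Importance weights, forgetting and knowledge of the distribution do not lower it. Oversampling lone dissents attains it to leading order.

The result has limits. Weights must be chosen before the label is seen, since a rule that discards labels contradicting the teacher can force imitation. The output must be one of the learner's hypotheses, rather than a vote. Predictions are binary, so we make no claim about runs with real-valued scores in which every point has positive query probability. Finally, we have not shown that the rates of approach in Theorem 11 are optimal.

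## Appendix A. Proof

We use four standard results.

- **Chernoff bounds.** Let $X$ be binomial with mean $\mu$ and let $a\in(0,1)$. Then $\mathbb P(X\ge(1+a)\mu)\le e^{-a^2\mu/3}$ and $\mathbb P(X\le(1-a)\mu)\le e^{-a^2\mu/2}$.
- **Azuma–Hoeffding.** For adapted $X_1,\dots,X_n\in[-1,1]$, the sum of the conditional means exceeds $\sum_sX_s+n\xi$ with probability at most $e^{-n\xi^2/2}$.
- **Ville's inequality.** A nonnegative supermartingale starting at 1 ever reaches $b$ with probability at most $1/b$.
- **Sion's minimax theorem (1958).** For a separately continuous concave-convex function on a product of convex sets, one of them compact, the supremum and infimum may be exchanged.

### Proof of Lemma 4

The function $G$ is continuous. Taking $u=0$ in its first maximum and $u=1/2$ in its second gives $G(c)\ge\beta(2^{-m-1}\|c\|-1/2)$. Hence the infimum over the closed cone is attained. It is not attained at zero, because $G(0)=1-\beta>1/4\ge G(1,\dots,1)$.

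The laws of $(Z,U)$ with $\mathbb P(Z=-1)=\beta$ form a convex, weakly compact set. The payoff $\mathbb E[Z(U-\phi_c(U))]$ is affine and continuous in the law, and also in $c$. Its maximum over laws is $G(c)$. Its infimum over the cone is $\mathbb E[ZU]$ if (2) holds, and $-\infty$ otherwise. Sion's theorem gives the stated equality. The maximum is attained because (2) defines a nonempty closed set of laws. ∎

### Proof of Theorem 5

The bounds on $s_m$ follow from $1\le(1+\frac2{m-1})^{(m-1)/2}\le e$ for $m\ge2$. Note also that $s_m^2=\max_u u^2(1-u)^{m-1}$, attained at $u=2/(m+1)$.

**Part 1, upper bound.** For $\lambda\ge0$, take $c_1=1+\lambda/m$ and $c_j=1$ for $j\ge2$. Then
$$\phi_c(u)=u-u(1-u)^m+\lambda u^2(1-u)^{m-1}.$$
Consequently $\phi_c(u)-u\le\lambda s_m^2$, and
$$u-\phi_c(u)=(1-u)^{m-1}\big(u-(1+\lambda)u^2\big)\le\frac1{4(1+\lambda)}.$$
Choose $1+\lambda=\frac1{2s_m}\sqrt{(1-\beta)/\beta}$, which is at least 1 when $\beta\le1/5$. This gives $G(c)\le s_m\sqrt{\beta(1-\beta)}-s_m^2\beta$.

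**Part 1, lower bound.** Let $U=u_+$ when $Z=1$ and $U=u_-$ when $Z=-1$, where
$$u_-=\frac2{m+1},\qquad u_+=\theta s_m\sqrt{\frac\beta{1-\beta}},\qquad 0<\theta\le1. \tag{3}$$
Then $u_+\le u_-$. Put $\psi_j(u)=u^{j+1}(1-u)^{m-j}$. We claim that
$$(1-\beta)\psi_j(u_+)\le\theta^2\beta\,\psi_j(u_-)\qquad(1\le j\le m). \tag{4}$$
For $j=1$, the left side is at most $(1-\beta)u_+^2=\theta^2\beta s_m^2$, which equals the right side. For $j\ge2$ we have $m\ge2$ and $u_-<1$. The claim then follows from $\psi_j(u)=\psi_1(u)\,(u/(1-u))^{j-1}$ and $u_+\le u_-$.

Every $\phi_c$ is a nonnegative combination of the $\psi_j$, so (2) holds with $\theta=1$. Lemma 4 gives $\Gamma_m(\beta)\ge(1-\beta)u_+-\beta u_-$, which is the stated bound.

**Part 2, upper bound.** Take $c_j=1+b$ for all $j$, with $b\ge0$. Then $\phi_c(u)-u\le b$. Since $(1-u)^m\le1/(1+mu)$,
$$u-\phi_c(u)\le\frac{u(1-bmu)}{1+mu}.$$
For $b=0$ this gives $G(c)\le1/m$. For $b>0$ it gives $G(c)\le1/(4bm)+\beta b$, which equals $\sqrt{\beta/m}$ at $b=1/(2\sqrt{\beta m})$.

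**Part 2, lower bound.** Again let $U$ take two values, now
$$u_-=\min\Big\{1,\frac1{16\beta m}\Big\}\ge\frac1m,\qquad u_+=\sqrt{\frac{\beta u_-}{2m}}\le u_- .$$
The generators of $\mathcal K_m^\uparrow$ give the polynomials $\pi_c(u)=b_j(u):=\mathbb P(\mathrm{Bin}(m,u)\ge j)$. For $j=1$,
$$(1-\beta)u_+b_1(u_+)\le mu_+^2=\beta u_-/2\le\beta u_-b_1(u_-).$$
The ratio $b_j(u_+)/b_j(u_-)$ is nonincreasing in $j$. This is immediate if $u_-=1$, and otherwise follows from the monotone likelihood ratio of the binomial family. So (2) holds for every generator.

Put $q=\beta u_-=\min\{\beta,1/(16m)\}$, so that $q\le\frac14\sqrt{q/m}$. Then
$$\mathbb E[ZU]\ge\Big(\frac{15}{16\sqrt2}-\frac14\Big)\sqrt{\frac qm}\ge\frac25\sqrt{\frac qm}\ge\frac1{10}\min\Big\{\sqrt{\frac\beta m},\frac1m\Big\}.$$
Lemma 4 completes the proof. ∎

### Proof of Lemma 7

Let $(Z_s,U_s)$ be the pair that generates example $s$, and abbreviate $w_s=w_s(v_s)$. For $0\le l<L$, put $\tau_l=(1+\alpha)^l$ and
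$$J_{s,l}=\mathbf 1[Q_s=1,\ v_s\ne0,\ w_s\ge\tau_l].$$

**Step 1: every level set has negative drift.** Condition on everything that precedes example $s$, including the committee and the two functions chosen for round $s$. Choose $m$ distinct coordinates that include those read by the committee. The pattern $v_s$ is a nondecreasing function of these coordinates, and it is zero when they all vanish.

Given $(x_s,Z_s,U_s)$, the probability that $J_{s,l}=1$ is therefore a function $q$ of these $m$ coordinates, with $q(0)=0$. For a monotone rule, $q$ is nondecreasing.

Let $c_j$ be the average of $q$ over vectors with $j$ ones. Then $c\in\mathcal K$. In the monotone case this follows by averaging $q$ along a uniformly random maximal chain of the cube. The coordinates are conditionally i.i.d., so $\mathbb E[J_{s,l}\mid Z_s,U_s]=\pi_c(U_s)$. Definition 6 now gives
$$\mathbb E[J_{s,l}U_s(Z_s+\kappa)]\le0.$$

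Set $Y_s=J_{s,l}U_s(Z_s+\kappa/2)$ and $\lambda=\kappa/5$. Under the same conditioning, $\mathbb E Y_s\le-\frac\kappa2\mathbb E[J_{s,l}U_s]$. Also $Y_s^2\le\frac94J_{s,l}U_s$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\,e^{\lambda Y_s}\le1+\Big(-\frac{\lambda\kappa}2+\frac94\lambda^2\Big)\mathbb E[J_{s,l}U_s]\le1 .$$

Apply Ville's inequality for each of the $TL$ choices of a starting time $a$ and a level $l$. With probability at least $1-\delta/3$, for all $a\le t\le T$ and all $l$,
$$\sum_{s=a}^tJ_{s,l}U_s(Z_s+\kappa/2)\le\frac5\kappa\ln\frac{3TL}\delta=\frac{\kappa D}4. \tag{5}$$

**Step 2: many stumps avoid any small set of examples.** This step concerns only the stream. Condition on all the pairs $(Z_s,U_s)$.

Call $F\subseteq[T]$ *admissible* if $Z_s=1$ for all $s\in F$ and $\sum_{s\in F}U_s\le D+B\bar u$. Let
$$V_F=\{i\in[N]:x_s^{(i)}=0\text{ for all }s\in F\}.$$
For $u\le\bar u$ we have $1-u\ge e^{-u/(1-\bar u)}$. Hence, for admissible $F$, the size $|V_F|$ is binomial with mean at least $2M$. It follows that $\mathbb P(|V_F|<M)\le e^{-M/4}\le e^{-4T/\delta}$.

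Let $\widehat u_s^F$ be the fraction of $i\in V_F$ with $x_s^{(i)}=1$. Consider the inequality
$$Z_s\widehat u_s^F\le U_s(Z_s+\alpha). \tag{6}$$
It is trivial for $s\in F$. For $s\notin F$, the vector $x_s$ is independent of $V_F$. Given $|V_F|\ge M$, the Chernoff bounds show that (6) fails with probability at most $e^{-\alpha^2\sigma M/3}=e^{-4T/\delta}$.

By a union bound, every admissible $F$ satisfies $|V_F|\ge M$ and (6) for all $s$, except with probability at most
$$2^T(T+1)e^{-4T/\delta}\le e^{-2/\delta}\le\delta/3.$$

**Step 3: the teacher is never the strict winner.** Assume the events of Steps 1 and 2. Fix a round $t$ by which at most $B$ unanimous points have been labeled. Let $E$ be the set of labeled unanimous rounds in $[a_t,t]$, and let
$$I_l=\{s\in[a_t,t]:J_{s,l}=1\}.$$
Call $I_l$ *light* if $\sum_{s\in I_l}U_s\le D$, and *heavy* otherwise.

Let $F$ consist of the rounds with $Z_s=1$ that lie in $E$ or in a light set. The sets $I_l$ are nested, so $F$ is admissible. Write $\widehat u_s=\widehat u^F_s$. For $s\in I_0$, let $\rho_s\in[1,1+\alpha)$ be $w_s$ divided by the largest $\tau_l$ not exceeding it. Put $\tau_{-1}=0$.

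The training loss of $h_i$ minus that of the teacher, averaged over $i\in V_F$, equals
$$\sum_{s\in E}w_sZ_s\widehat u_s+\sum_{l=0}^{L-1}(\tau_l-\tau_{l-1})\sum_{s\in I_l}\rho_sZ_s\widehat u_s. \tag{7}$$
If $s$ lies in $E$ or in a light set, then $Z_s=-1$ or $\widehat u_s=0$. So these sets contribute at most zero.

For a heavy set, (6) gives $\rho_sZ_s\widehat u_s\le U_s(Z_s+3\alpha)=U_s(Z_s+\kappa/4)$. By (5),
$$\sum_{s\in I_l}\rho_sZ_s\widehat u_s\le\frac{\kappa D}4-\frac\kappa4\sum_{s\in I_l}U_s\le0 .$$
Thus (7) is at most zero. If the teacher minimizes the training loss, then so does every stump in $V_F$, and there are at least $M$ minimizers.

The probability that the learner ever picks the teacher from a tie of at least $M$ hypotheses is at most $T/M\le\delta/3$. Adding the three failure probabilities proves the lemma. ∎

### Proof of Theorem 8

Take an optimal pair from Lemma 4. Independently, with probability $\gamma/4$, replace $U$ by $0$ if $Z=1$ and by $1/2$ if $Z=-1$. This lowers $\mathbb E[ZU]$ by at most $\gamma/2$. It also makes the inequality in (2) strict for each of the $m$ generators of $\mathcal K$, because $\phi_c(0)=0<\phi_c(1/2)$.

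Next replace $U$ by $\sigma+(1-2\sigma)U$. For small enough $\sigma>0$, continuity preserves the strict inequalities and gives $\mathbb E[ZU]\ge\Gamma_{\mathcal K}-\gamma>0$. Since there are finitely many generators, the pair is $(\kappa,\sigma,1-\sigma)$-deceptive for some $\kappa\in(0,1)$. These parameters do not depend on $T$, $W$ or $\delta$.

Apply Lemma 7 with $B=0$ and the smallest permitted $N$. We have $L=O(\ln(eW))$, and therefore $\ln(N+1)=O(\ln(2T\ln(eW)/\delta))$, with constants depending only on $m,\beta,\gamma$. With probability at least $1-\delta$, every $\widehat h_t$ is a stump and has error $\beta+\mathbb E[ZU]$. ∎

### Proof of Theorem 9

Use the pair (3) with $\theta=1/2$. By (4), it is deceptive for $\mathcal K_m$ with $\kappa=1/2$ and $\sigma=\bar u=u_+$.

Put $P_+=(1-\beta)u_+$ and $P_-=\beta u_-$. Since $\beta\le1/64$,
$$P_+\ge\frac{2\sqrt\beta}{m+1}\cdot\frac{\sqrt{63/64}}{2e}\ge0.18\cdot\frac{2\sqrt\beta}{m+1},\qquad P_-\le\frac18\cdot\frac{2\sqrt\beta}{m+1}.$$
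So every stump has excess error $P_+-P_-\ge\sqrt\beta/(20m)$, and $P_-\le0.7P_+$.

**Part 1.** The bounds on $s_m$ give
$$\frac{\sqrt\beta}{2em}\le u_+\le\frac1{10},\qquad\frac{u_+}{1-u_+}\le\frac{2\sqrt\beta}m .$$
Hence, for an absolute constant $C'\ge1$, the condition of Lemma 7 holds whenever
$$\ln N\ge C'\ln\frac{2mT\ln(eW)}{\beta\delta}+\frac{2B\sqrt\beta}m .$$
Take $C=2C'$ and $B=m\ln N/(4\sqrt\beta)$.

**Part 2.** For a fixed stump, $zA_{h_i}$ equals $1$ with probability $P_+$ and $-1$ with probability $P_-$. Consider its sum over $n$ i.i.d. examples. Markov's inequality, applied to $(P_-/P_+)^{1/2}$ raised to this sum, bounds the probability that the sum is nonpositive by
$$\Big(1-\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\Big)^n\le e^{-nP_+/40}\le e^{-n\sqrt\beta/(800m)}.$$
For $n\ge1600\,m\ln N/\sqrt\beta$, this is at most $N^{-2}$. A union bound over the stumps gives failure probability at most $1/N\le\delta$. ∎

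### Proof of Lemma 10

Write $A_k=A_{g_k}$. Then $f_1=0$ and $f_{k+1}-f_k=\eta_k(A_k-f_k)$. Pointwise,
$$A_k=\big(f_k-\phi_c(f_k)\big)+A_k\pi_c(f_k)+\big(1-\pi_c(f_k)\big)(A_k-f_k). \tag{8}$$
Multiply by $\eta_kz$, take expectations over $(x,y)$, and sum over $k$. The left side becomes $S(\bar R-\beta)$.

Since $\mathbb P(z=-1)=\beta$, the first term of (8) contributes at most $S\,G(c)$. By hypothesis, the second contributes at most $S\|c\|\xi$.

For the third term, let $\Psi(u)=\int_0^u(1-\pi_c(v))\,dv$. We have $\Psi(0)=0$ and $|\Psi|\le1+\|c\|$. With $c_0=0$, the derivative $\pi_c'(u)$ is $m$ times a convex combination of the differences $c_{j+1}-c_j$. Hence $|\Psi''|\le m\|c\|$. Taylor's theorem and telescoping give, pointwise,
$$\Big|\sum_k\eta_k\big(1-\pi_c(f_k)\big)(A_k-f_k)\Big|\le|\Psi(f_{K+1})|+\frac{m\|c\|}2\sum_k\eta_k^2 .$$
Add the three contributions and divide by $S$. ∎

### Proof of Theorem 11

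Fix $k$ and $h\in\mathcal H$, and put $X_s=Q_sz_sA_h(x_s)\in[-1,1]$. The training window that produces $g_k$ has $n_k=n$ rounds in the restarting version, and $n_k=nk^m$ rounds in the cumulative version.

In both versions, the conditional means of the $X_s$ over this window sum to
$$n_k\,\mathbb E[zA_h\pi_c(f_k)]/\|c\|.$$
In the restarting version, this holds because a committee drawn from $\mu_k^{\otimes m}$ has $\mathrm{Bin}(m,f_k(x))$ dissenters at $x$. In the cumulative version, $\mu_k$ is uniform on the list $g_0,\dots,g_{k-1}$. Every $m$-tuple from this list has served exactly $n$ times, which gives the same sum.

Let $\xi=\sqrt{2\ln(K|\mathcal H|/\delta)/n}$. By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$, for all $k$ and $h$,
$$\frac{\mathbb E[zA_h\pi_c(f_k)]}{\|c\|}\le\frac1{n_k}\sum_sX_s+\xi .$$
For $h=g_k$, the sum on the right is at most zero, because $g_k$ minimizes the training loss and $h^{\mathcal T}\in\mathcal H$. So Lemma 10 applies.

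The restarting version has $S=\sqrt{K/m}$ and $\sum_k\eta_k^2=1/m$. The cumulative version has $S\ge\ln(1+K/2)$ and $\sum_k\eta_k^2\le1$. Substituting gives the two values of $r_K$. ∎

### Proof of Theorem 12

**The instance.** Let $\mathcal X=\{0,1,\dots,k\}$. Point $0$ has mass $\beta$ and label $-1$. Every other point has mass $r=(1-\beta)/k$ and label $+1$. Let $h^{\mathcal T}\equiv1$, and let $h_i$ equal $-1$ exactly on $\{0,i\}$. Then
$$R(h_i)=r=\sqrt{\beta(1-\beta)/\Lambda},\qquad \beta=r\Lambda/k<r.$$
The learner starts at $h_1$ and breaks ties by least index, with the teacher last.

**Backtracking never occurs.** One example of weight 1 changes each cumulative loss by $0$ or $1$. For consecutive minimizers and $t\ge2$, this gives
$$L_{t-1}(\widehat h_t)-L_{t-1}(\widehat h_{t-1})\le\frac1{t-1}\le\Delta_{t-1}.$$
At $t=1$ there is no earlier loss to compare.

**The learner never returns the teacher.** Consider an auxiliary run with a fixed teacher, in which the learner minimizes over $h_1,\dots,h_k$ only. Let $n_j(t)$ count the labeled copies of point $j$. The cumulative loss of $h_i$ is $n_i(t)$, and that of the teacher is $n_0(t)$.

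The process $S_t=\sum_{i\ge1}n_i(t)-kn_0(t)$ has i.i.d. increments. They equal $1$ with probability $r$, equal $-k$ with probability $\beta$, and equal $0$ otherwise. Put $\theta=\Lambda/2$, so that $\theta\ge2$ and $\theta/k\le1/2$. Then
$$r(e^{\theta/k}-1)\le1.3\,r\theta/k=0.65\,\beta\le\beta(1-e^{-\theta}).$$
Hence $e^{\theta S_t/k}$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\Lambda/2}$, we have $S_t<k$ for all $t$.

On this event, $\min_{i\ge1}n_i(t)<n_0(t)+1$. The counts are integers, so the teacher is never the unique minimizer. The actual run therefore follows the auxiliary run until the teacher is replaced.

**The teacher is replaced.** By the strong law of large numbers, the auxiliary run satisfies, almost surely,
$$L_t(h^{\mathcal T})-L_t(\widehat h_t)\ge-\frac{S_t}{kt}\longrightarrow\frac{r(\Lambda-1)}k>0 .$$
A candidate with $\lambda\ge1/2$ has loss at least that of the teacher on every example, so it is rejected. A candidate with $\lambda<1/2$ has the sign of $\widehat h_t$ everywhere. The auxiliary run makes infinitely many queries and $\Delta_t\to0$, so such a candidate is eventually accepted.

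From then on the teacher and the learner have identical losses at every point. The query probability is zero, and both keep error $r$. ∎
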